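# Reluctant Relaxation: A Single-Price Descent Method for the Dual Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual cost of the assignment problem has nonoptimal corners at which every change of a single price makes the cost worse. Relaxation methods get past them by changing several prices together or, as in the auction algorithm, by letting the cost go up. We show that neither device is needed if the initial prices are random. Our method picks an object at random, draws $k$ values of its price that do not increase the dual cost, and adopts the *worst* of them.

For $N$ persons, values bounded by $C$, and $k=16N^3$, it comes within $\delta$ of the optimal dual cost, with probability at least $1-\rho$, in $O(N^4\log(NC/\delta\rho))$ price changes carried out in real arithmetic. It uses no scaling, and the optimal assignment need not be unique. The order $N^3$ is exact: if $k$ is below a small constant multiple of $N^3$, there are problems on which the method jams with probability arbitrarily close to one. With $k$ increasing to infinity slowly enough, the method almost surely minimizes any real-valued convex function with bounded level sets, from almost every starting point.

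## 1. Introduction

A relaxation method in its pure form has two features: it changes one variable at a time, and it never increases the cost. When the cost is convex but not differentiable, these features appear to be incompatible with convergence. The iterates are drawn to a ridge along which the cost can be reduced only by moving several variables together, and there they stay.

Bertsekas [1] begins his account of the auction algorithm with this difficulty and describes two remedies, each of which gives up one of the two features. The first changes the prices of a group of nodes simultaneously. It underlies the relaxation methods of [2] and the recent cooperative auctions of [3]. The second keeps to single price changes, but lets each of them worsen the dual cost by as much as $\varepsilon$. This gives the auction algorithm, which becomes polynomial when $\varepsilon$ is scaled. We ask whether there is a third remedy that gives up neither feature. *Can the dual assignment problem be solved by a polynomial number of single price changes, each chosen from local information and none increasing the cost?*

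Such a method cannot leave a corner, so it must avoid being attracted to one. Exact line minimization does not accomplish this, even from a random start (see Section 5). It is known to succeed when the nondifferentiable part of the cost is separable [4]. Werner and Průša [5] showed that the best way to select among exact minimizers is to take one in the relative interior. The fixed points of this rule are optimal for a special class of linear programs [6], but not in general; see [7] for convergence results and [8] for its use on an assignment dual. Descent methods that handle general nondifferentiable costs search along directions that are dense in the sphere [9], [10]. Coordinate methods that handle them rely on smoothing [11] or on sampling [12], and may increase the original cost. We know of no earlier method that uses only coordinate directions, never increases the cost, and converges for all convex costs with bounded level sets, or even for all assignment problems.

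The method proposed here takes very little of the improvement available along a coordinate. It moves the price to a point near one end of the interval on which the cost does not exceed its present value, and this is often the far end. It is thus a form of overrelaxation. When the improvement taken is small enough, nonoptimal ridges turn out to repel the iterates.

Several ingredients have been used elsewhere. Moves to another point of equal energy are the basis of overrelaxed Monte Carlo methods [13], [14]. Lowering a level to that of the worst of $k$ uniform samples is the basic step of nested sampling [15], which samples from the entire level set rather than from a coordinate line. The word "reluctant" comes from heuristics for spin glasses that make the least improving move [16]. The case $k=1$ is a coordinate version of improving hit-and-run [9]. Finally, the integration by parts in Section 3 is the one commonly used to prove Hardy's inequality [17].

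The purpose of this paper is to establish that pure relaxation can work, and to determine how reluctant it must be. Our bound is larger than the $O(NA\log(NC))$ bound of the scaled auction algorithm, where $A$ is the number of admissible pairs, and we make no claim about practical performance. Section 2 describes the method, and Section 3 proves the polynomial bound. Section 4 treats general convex costs. Section 5 shows that our choice of $k$ cannot be improved by more than a constant factor for dense problems.

## 2. Relaxation by Means of Reluctant Price Changes

There are $N$ persons and $N$ objects. Person $i$ may be assigned to any object $j$ in a set $A(i)$, with real value $a_{ij}$. We assume that a complete assignment exists, and we let $C\ge 1$ be a bound on all $|a_{ij}|$.

A person or object that belongs to only one admissible pair can be removed together with its partner. We therefore assume that each belongs to at least two. We denote by $d$ the largest number of persons that can be assigned to one object, so that $2\le d\le N$.

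As in [1], the dual problem is to minimize over all price vectors $p$ the cost

$$q(p)=\sum_i \max_{j\in A(i)}\{a_{ij}-p_j\}+\sum_j p_j. \tag{1}$$

Its minimum $q^*$ equals the value of an optimal assignment. For $j\in A(i)$, define the *offer* of person $i$ for object $j$ by

$$y_{ij}=a_{ij}-\max_{l\in A(i),\,l\ne j}\{a_{il}-p_l\}.$$

If the price of $j$ is set to $s$ and the other prices are held fixed, the dual cost is a constant plus

$$s+\sum_{\{i\mid j\in A(i)\}}(y_{ij}-s)^+, \tag{2}$$

where $x^+=\max\{x,0\}$. The values of $s$ for which the cost does not exceed $q(p)$ form a compact interval containing $p_j$. We call it the *chord* of $j$.

We fix a positive integer $k$ and draw the initial price vector $p(0)$ uniformly from the cube $[0,1]^N$. Each iteration has two phases.

**Sampling Phase:** Choose an object $j$ uniformly at random. Draw $k$ points independently and uniformly from the chord of $j$.

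**Selection Phase:** Set $p_j$ to the drawn point at which the dual cost is *largest*. In case of a tie, take the one drawn first.

We denote by $p(t)$ the price vector after $t$ iterations. By construction, $q(p(t))$ is nonincreasing. An object needs to know only $k$, its own price, and the current offers for it. The random order can be produced by giving the objects independent Poisson clocks of equal rate. We assume exact real arithmetic throughout.

There is a simple relation with the auction algorithm. By (2), the upper end of the chord is $p_j+\sum_i(y_{ij}-p_j)^+$. The nonzero terms of this sum are the bidding increments, with $\varepsilon=0$, of the persons whose best object is $j$. An auction raises the price by the largest increment received, whereas the chord extends up to the sum of all the increments.

The $k$ points need not actually be drawn. Let $L$ be the length of the chord, and let $\ell=LU^{1/k}$ with $U$ uniform on $[0,1]$. If $\ell$ is at most the difference of the two highest offers, choose $p_j$ uniformly between them. Otherwise solve $\sum_i(y_{ij}-\alpha)^+=\ell$ for $\alpha$, and let $n$ be the number of offers above $\alpha$. Then set $p_j=\alpha$ with probability $1/n$, and $p_j=\alpha+\ell$ otherwise. This gives the same distribution [cf. facts a) and c) of the next section], so the number of operations in an iteration does not depend on $k$.

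To see why a ridge may repel the iterates, apply the method to the function $\kappa|p_1-p_2|+p_1+p_2$, where $\kappa>1$. Each iteration multiplies $|p_1-p_2|$ by $U^{1/k}$. With probability $(\kappa+1)/4\kappa$, the larger coordinate also passes below the smaller, which contributes a factor $(\kappa+1)/(\kappa-1)$. With probability $(\kappa-1)/4\kappa$, the smaller passes above the larger, which contributes the reciprocal factor. Hence $\ln|p_1-p_2|$ is a random walk with mean increment

$$\frac1{2\kappa}\ln\frac{\kappa+1}{\kappa-1}-\frac1k .$$

This is negative for $k\le\kappa^2-1$ and positive for $k\ge\kappa^2$. In higher dimensions many ridges meet, and instead of following a single trajectory we will follow its probability density.

## 3. Properties of the Algorithm

The method makes sense for any convex $q:R^N\to R$ that tends to $\infty$ in both directions along every coordinate line, and our first two results hold in this generality. In this section and the next we take $k\ge2$.

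We first consider one iteration on one line. Let $h:R\to R$ be convex and tend to $\infty$ in both directions. Let $J$ be its interval of minimizers, and let $\ell_0$ be the length of $J$. For $\ell\ge\ell_0$, let $[\alpha(\ell),\beta(\ell)]$ be the level set of $h$ that has length $\ell$. For $0\le\ell<\ell_0$, let it be the interval of length $\ell$ with the same center as $J$. Every real $s$ is an endpoint of exactly one of these intervals, and we call the length of that interval the *rank* of $s$. We need the following facts.

a) The function $\beta$ is strictly increasing, $\alpha$ is strictly decreasing, and $\beta-\alpha=\ell$. Hence both are Lipschitz, and almost everywhere $\beta'$ and $-\alpha'$ are nonnegative and add to one. For integrable $F$, a change of variables gives

$$\int_{-\infty}^{\infty}F\,ds=\int_0^\infty \overline F\,d\ell,\qquad\text{where }\ \overline F=\beta'F(\beta)-\alpha'F(\alpha). \tag{3}$$

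Thus $\overline F(\ell)$ is a weighted average of $F$ over the two points of rank $\ell$.

b) The function $H(\ell)=h(\alpha(\ell))=h(\beta(\ell))$ is nondecreasing and locally Lipschitz. Since $h$ is differentiable outside a countable set, $H'=h'(\alpha)\alpha'=h'(\beta)\beta'$ almost everywhere. Consequently, if $u$ is a continuous function such that $s-u(s)$ is nondecreasing, then

$$\overline{h'u}=H'\,[u(\beta)-u(\alpha)]\le \ell H'. \tag{4}$$

c) Suppose that the current point has a bounded density $f$ with bounded support, and let $Kf$ be the density of the next point. If the current point has rank $L>\ell_0$, the next point has density $k\ell^{k-1}/L^k$ at each point of rank $\ell\in(\ell_0,L)$. A point of $J$ stays in $J$. Therefore, outside $J$, the value of $Kf$ at a point of rank $\ell$ is

$$g(\ell)=k\ell^{k-1}\int_\ell^\infty \overline f(L)L^{-k}\,dL .$$

We use this formula to define $g$ for all $\ell>0$. On $J$ the density $Kf$ is constant. Since $\int g=\int\overline f=\int Kf$, this constant is the mean of $g$ over $[0,\ell_0]$ when $\ell_0>0$. The function $g$ is bounded by $\frac{k}{k-1}\sup f$, vanishes for large $\ell$, is locally Lipschitz on $(0,\infty)$, and satisfies almost everywhere

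$$\ell g'=(k-1)g-k\overline f. \tag{5}$$

Now let $W$ be nonnegative, nondecreasing and continuously differentiable. Put $\omega(\ell)=W(H(\ell))$, and consider

$$S=\int (Kf)^2\,\big[(k-1)W(h)+W'(h)\,h'u\big]\,ds .$$

In the interior of $J$ the bracket is a nonnegative constant. By c) and Jensen's inequality, $S$ does not decrease if $Kf$ is replaced there by $g$ evaluated at the rank. Using (3) and (4), we obtain

$$S\le\int_0^\infty g^2\,[(k-1)\omega+\ell\omega']\,d\ell .$$

We integrate the last term by parts, noting that $\ell g^2\omega$ vanishes at both ends, and then use (5). This gives

$$S\le\int_0^\infty\omega\,[(k-2)g^2-2g\,\ell g']\,d\ell=k\int_0^\infty\omega\,(2g\overline f-g^2)\,d\ell\le k\int_0^\infty\omega\,(\overline f)^2\,d\ell .$$

Since $(\overline f)^2\le\overline{f^2}$, a second use of (3) yields the following.

**Proposition 1:** For $h$, $u$, $f$ and $W$ as above,

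$$\int (Kf)^2\,\big[(k-1)W(h)+W'(h)\,h'u\big]\,ds\;\le\;k\int f^2\,W(h)\,ds. \tag{6}$$

Both sides are homogeneous of degree two in $f$, so $f$ need not have total mass one. The term $h'u$ can have either sign on a particular line. The next result uses convexity to make its sum over the $N$ coordinate directions positive.

**Proposition 2:** Let $c$, $\Delta>0$ and $B\ge1$ be scalars. Suppose there is a continuous mapping $p\mapsto\hat p$ of $R^N$ into the set $\{q\le c\}$ such that $\hat p_j$ is nondecreasing in $p_j$ for each $j$, and

$$\sum_j\Big(\frac{\partial q}{\partial p_j}\Big)^2(p_j-\hat p_j)^2\le B^2\,(q(p)-c)^2 \tag{7}$$

for almost all $p$ with $c<q(p)\le c+\Delta$. Let $p(0)$ be uniform on a cube of side $r_0$ on which $q\le c+\Delta$, and suppose that each $p(t)$ is confined to a fixed cube of side $r_t$. If $k\ge16NB^2+1$, then

$$E\big[(q(p(t))-c)^+\big]\le\Delta\,(r_t/r_0)^{1/2}\,e^{-t/(4Nk)}. \tag{8}$$

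**Proof:** Let $K_j$ be the operator $K$ applied on every line parallel to the $j$th axis. By c) and induction, $p(t)$ has a bounded density $f_t$ with bounded support contained in $\{q\le c+\Delta\}$, and

$$f_{t+1}=\frac1N\sum_jK_jf_t .$$

We take $W(x)=((x-c)^+)^{2N}$ and define

$$I(t)=\int f_t^2\,W(q)\,dp .$$

At points where $q$ is differentiable and $c<q\le c+\Delta$, let

$$z_j=\frac{2N}{k-1}\cdot\frac{\partial q}{\partial p_j}\cdot\frac{p_j-\hat p_j}{q(p)-c}.$$

Other points do not contribute to the integrals below. By convexity, $\nabla q(p)\cdot(p-\hat p)\ge q(p)-q(\hat p)\ge q(p)-c$. Together with (7) and the assumption on $k$, this gives almost everywhere

$$\sum_jz_j\ge\frac{2N}{k-1},\qquad\sum_jz_j^2\le\frac{4N^2B^2}{(k-1)^2}\le\frac{N}{4(k-1)},\qquad|z_j|\le\frac{2NB}{k-1}\le\frac18 .$$

Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, it follows that

$$\frac1N\sum_j\frac1{1+z_j}\le1-\frac{3}{2(k-1)}. \tag{9}$$

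Apply (6) on each line parallel to the $j$th axis with $u=p_j-\hat p_j$, and integrate over the other coordinates. The result is

$$\int(K_jf_t)^2\,(1+z_j)\,W(q)\,dp\le\frac{k}{k-1}\,I(t). \tag{10}$$

By the Cauchy-Schwarz inequality,

$$f_{t+1}^2\le\Big[\frac1N\sum_j\frac1{1+z_j}\Big]\Big[\frac1N\sum_j(K_jf_t)^2(1+z_j)\Big].$$

Multiplying by $W(q)$, integrating, and using (9) and (10), we obtain

$$I(t+1)\le\Big(1-\frac3{2(k-1)}\Big)\Big(1+\frac1{k-1}\Big)I(t)\le e^{-1/(2k)}\,I(t). \tag{11}$$

Finally, Jensen's inequality and the Cauchy-Schwarz inequality give

$$\Big(E\big[(q(p(t))-c)^+\big]\Big)^N\le\int f_t\,W(q)^{1/2}\,dp\le r_t^{N/2}\,I(t)^{1/2}. \tag{12}$$

Since $I(0)\le\Delta^{2N}/r_0^N$, relations (11) and (12) imply (8). **Q.E.D.**

We now return to the cost (1). The essential point is that $B$ can be chosen independently of the values $a_{ij}$.

**Proposition 3:** Let the method of Section 2 be applied to an assignment problem with $k\ge16N^2d$, and let $\Delta=N(2C+1)$. Then

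$$E\big[q(p(t))-q^*\big]\le\Delta\,(1+4\Delta t)^{1/2}\,e^{-t/(4Nk)}. \tag{13}$$

In particular, for $k=16N^2d$ and $\delta,\rho\in(0,1)$, we have $q(p(t))\le q^*+\delta$ with probability at least $1-\rho$ after $O(N^3d\log(NC/\delta\rho))$ iterations. For $k=16N^3$ the corresponding number is $O(N^4\log(NC/\delta\rho))$.

**Proof:** Number the objects so that the pairs $(i,i)$ form an optimal assignment. Then

$$q(p)-q^*=\sum_i\sigma_i,\qquad\text{where }\ \sigma_i=\max_{j\in A(i)}\{a_{ij}-p_j\}-(a_{ii}-p_i)\ge0. \tag{14}$$

Consider the directed graph with an arc $(i,j)$ of weight $a_{ij}-a_{ii}$ for each $j\in A(i)$, $j\ne i$. It has no cycle of positive weight, since such a cycle would improve the assignment. Define $\hat p_j$ as the maximum, over all $i$ and all paths from $i$ to $j$, of $p_i$ plus the weight of the path. Paths with no arcs are allowed.

The mapping $p\mapsto\hat p$ is continuous and nondecreasing. We have $\hat p_j\ge\hat p_i+a_{ij}-a_{ii}$ for every arc, so $q(\hat p)=q^*$ by (14). The maximum defining $\hat p_j$ is attained on a simple path, and $\hat p_j-p_j$ is the sum over the arcs $(i,l)$ of this path of

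$$(a_{il}-p_l)-(a_{ii}-p_i)\le\sigma_i .$$

Therefore

$$0\le\hat p_j-p_j\le q(p)-q^*. \tag{15}$$

For almost all $p$, each person has a unique best object. Then $\partial q/\partial p_j=1-n_j$, where $n_j$ is the number of persons whose best object is $j$. Since $\sum_jn_j=N$ and $n_j\le d$,

$$\sum_j(1-n_j)^2=\sum_jn_j^2-N\le N(d-1).$$

In view of (15), condition (7) holds with $c=q^*$ and $B^2=N(d-1)$, and we have $k\ge16NB^2+1$.

On the initial cube, (14) gives $q\le q^*+\Delta$. The function (2) has slope $1$ above the highest offer and slope at most $-1$ below the lowest. Hence every chord extends at most $\Delta$ beyond the offers. Each offer is within $2C$ of some price, and $2C\le\Delta$. It follows that $p(t)\in[-2\Delta t,\,1+2\Delta t]^N$, and (13) follows from (8).

The right side of (13) is at most $\Delta(1+16Nk\Delta)^{1/2}e^{-t/(8Nk)}$. Markov's inequality now gives the iteration counts. **Q.E.D.**

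Suppose that the values are integer and that $q(p)\le q^*+\varepsilon$ with $\varepsilon=1/(N+1)$. Consider the pairs $(i,j)$ for which $a_{ij}-p_j$ is within $\varepsilon$ of the best that person $i$ can obtain. By (14), these pairs contain a complete assignment. Any complete assignment among them has value at least $q(p)-N\varepsilon>q^*-1$, and so is optimal, as in [1]. An unweighted bipartite matching computation thus serves both to test for termination and to recover an optimal assignment.

## 4. General Convex Costs

Propositions 1 and 2 make no use of network structure. Let $q:R^N\to R$ be any convex function with bounded level sets, and let $q^*$ be its minimum. Let $p(0)$ be uniform on a cube of side $r_0$ on which $q\le q^*+\Delta$, where $\Delta>0$. Denote by $D$ the Euclidean diameter of the set $\Lambda=\{q\le q^*+\Delta\}$, and by $G$ a Lipschitz constant of $q$ on $\Lambda$.

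**Proposition 4:**

a) If $0<\delta<\Delta$ and $k\ge16N(GD/\delta)^2+1$, then

$$E\big[q(p(t))-q^*\big]\le\delta+\Delta\,(D/r_0)^{1/2}\,e^{-t/(4Nk)}. \tag{16}$$

b) Suppose that for some $\sigma>0$ and all $p\in\Lambda$, the difference $q(p)-q^*$ is at least $\sigma$ times the distance from $p$ to the set of minimizers. If $k\ge16N(G/\sigma)^2+1$, then (16) holds with $\delta=0$.

c) Suppose that iteration $t$ uses a prescribed value $k(t)\ge2$, where $k(t)\to\infty$ and $\sum_t1/k(t)=\infty$. Then $q(p(t))$ converges monotonically to $q^*$ with probability one.

**Proof:** Let $c=q^*+\delta$, and let $\hat p$ be the Euclidean projection of $p$ on $\{q\le c\}$. Projection on a closed convex set is a continuous monotone operator, so $\hat p_j$ is nondecreasing in $p_j$. The iterates stay in $\Lambda$, so we may take $r_t=D$ for $t\ge1$.

For part a), let $p\in\Lambda$ with $q(p)>c$. By moving from $p$ a fraction $(q(p)-c)/(q(p)-q^*)$ of the way to a minimizer, we reach a point of cost at most $c$. Hence $\|p-\hat p\|\le D(q(p)-c)/\delta$, and (7) holds with $B=GD/\delta$. We have $B\ge1$ because $GD\ge\Delta$. Proposition 2, with $\Delta-\delta$ in place of $\Delta$, gives (16).

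For part b), take $\delta=0$. Then (7) holds with $B=G/\sigma\ge1$.

For part c), fix $\delta\in(0,\Delta)$. The derivation of (11) concerns a single iteration, so (11) holds with $k=k(t)$ for all large $t$. Since $I(t)$ is finite for every $t$ and $\sum_t1/k(t)=\infty$, we have $I(t)\to0$. By (12), the limit of the nonincreasing sequence $q(p(t))$ is at most $q^*+\delta$ with probability one. Now let $\delta$ tend to zero. **Q.E.D.**

Since the cube is arbitrary, part c) holds from almost every starting point. The choice $k(t)=t+2$, for example, requires no knowledge of $q$. The hypothesis of part b) holds for every piecewise linear $q$, by Hoffman's bound on the distance to a polyhedron in terms of the violation of its constraints [18].

The exponent in part b) is of the right order when the minimizer is unique. Indeed, (6) with $W=1$ gives $\int f_t^2\le r_0^{-N}e^{t/(k-1)}$. For $0<\delta\le\Delta$, the set $\{q\le q^*+\delta\}$ lies in a cube of side $2\delta/\sigma$. By the Cauchy-Schwarz inequality,

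$$P\{q(p(t))\le q^*+\delta\}\le\Big(\frac{2\delta}{\sigma r_0}\Big)^{N/2}e^{t/(2(k-1))}.$$

Thus, as $\delta\to0$, order $Nk\ln(1/\delta)$ iterations are necessary as well as sufficient.

## 5. How Reluctant the Method Must Be

For dense assignment problems, Proposition 3 asks for $k$ of order $N^3$. We now show that this reflects the actual behavior of the method.

Let $N=2m$, where $m\ge4$ is even. Divide the objects into two groups $X$ and $Y$ of $m$ objects each, and allow all pairs. There are $m+1$ persons who value the objects of $X$ at $C$ and those of $Y$ at $0$. The other $m-1$ persons have the opposite values. Thus $q^*=(N-1)C$.

Let $\mu_X$ and $\mu_Y$ be the lowest prices in the two groups, and define

$$s(p)=\sum_{j\in X}(p_j-\mu_X)+\sum_{j\in Y}(p_j-\mu_Y),\qquad\tilde q(p)=s(p)-\mu_X+\mu_Y .$$

From (1) we have

$$q(p)\ge NC+\tilde q(p),\qquad\text{with equality if }|\mu_X-\mu_Y|\le C. \tag{17}$$

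For an object $j$, let $b$ be the lowest price among the other objects of its group. As a function of $p_j$, the cost $\tilde q$ has slope $1$ above $b$ and slope $-n$ below $b$, where $n=m$ for $j\in X$ and $n=m-2$ for $j\in Y$.

For $C>1$, it follows that $p=0$ is a nonoptimal point at which every single price change increases $q$. No method of our kind can therefore succeed from *every* starting point. It also follows that exact line minimization, started anywhere in $[0,1]^N$, never leaves this cube, so it fails even from a random start.

**Proposition 5:** There is an absolute constant $c_0>0$ with the following property. For the above problem, with $N$ and $k\le c_0N^3$ fixed, the probability that

$$q(p(t))\ge q^*+C/2\qquad\text{for all }t$$

tends to one as $C\to\infty$.

**Proof:** Consider the method applied to $\tilde q$, which does not depend on $C$. We will show that $\sum_ts(p(t))<\infty$ with probability one.

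Let $x_j$ be the amount by which $\tilde q(p)$ exceeds its minimum along coordinate $j$, so that the chord is $[b-x_j/n,\ b+x_j]$. If $p_j\ge b$, then $x_j$ is the $j$th term of $s$. Otherwise that term is zero, and $x_j/n=b-p_j\le s/(m-1)$. Hence

$$\sum_jx_j\ge s,\qquad\frac{x_j}{n}\le\frac{2s}{m},\qquad x_j+\frac{x_j}{n}\le2s. \tag{18}$$

An iteration can be carried out in two independent steps. In the *jump*, $p_j$ is placed at the lower end of the chord with probability $\pi=1/(n+1)$, and at the upper end otherwise. In the *contraction*, $p_j-b$ is multiplied by $\theta$, the largest of $k$ independent uniform variables on $[0,1]$.

Let $\lambda_X$ and $\lambda_Y$ be the averages of the $m/2$ lowest prices in the two groups, and let

$$V=\tilde q+\lambda_X-\lambda_Y=s+(\lambda_X-\mu_X)-(\lambda_Y-\mu_Y).$$

Each of the two differences in parentheses lies between $0$ and $s/m$, so $|V-s|\le s/4$. Since $p(t)$ has a density, $s$ and $V$ stay positive with probability one. We establish three facts.

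a) *The values of $\ln V$ at the two ends of a chord differ by at most $44/N^2$.*

The cost $\tilde q$ is the same at both ends. As a function of $p_j$, the average $\lambda$ of its group has slope $2/m$ up to the $(m/2)$th lowest of the other prices in the group, and is constant above it. That price exceeds $b$ by at most $2s/m$, since $m/2$ prices of the group are at least as high. By (18), the two values of $V$ differ by at most $8s/m^2$, where $s$ may be evaluated at either end. Choosing the end where $V$ is smaller, and using $s\le4V/3$, gives the claim.

b) *Let $\eta=1/(16Nk)$. With probability one, the first $t$ contractions reduce $\ln V$ by at least $2\eta t-o(t)$.*

A contraction reduces $\tilde q$ by $(1-\theta)x_j$ and moves $p_j$ by at most this amount. It therefore reduces $V$ by at least $(1-2/m)(1-\theta)x_j\ge(1-\theta)x_j/2$. Just before it we have $V\le5s/4+8s/m^2\le2s$, where $s$ is evaluated at the start of the iteration. So $\ln V$ falls by at least $(1-\theta)x_j/(4s)$. By (18), this quantity is bounded, and its mean given the past is at least $1/(4N(k+1))\ge2\eta$. The claim follows from the strong law for bounded martingale differences.

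c) *Let $Z(t)$ be the total change of $\ln V$ in the first $t$ jumps. If $k\le c_0N^3$, then $Z(t)-\eta t$ is bounded above with probability one.*

Let $\gamma=49N$, and let $F_t$ be the density of $p(t)$ when each trajectory is weighted by $e^{\gamma Z(t)}$. We bound the growth of its $L^2$ norm.

A jump acts separately on each pair of chord ends. Lebesgue measure gives these two points relative weights $\pi$ and $1-\pi$. Write $v=\ln V$, and let a bar denote the average with these weights. The jump replaces $F$ by $e^{\gamma v}\,\overline{Fe^{-\gamma v}}$. This operator has rank one, and its norm is

$$\Big(\overline{e^{2\gamma v}}\ \ \overline{e^{-2\gamma v}}\Big)^{1/2}=\Big(1+4\pi(1-\pi)\sinh^2\big(\gamma(v_+-v_-)\big)\Big)^{1/2},$$

where $v_+$ and $v_-$ are the values of $v$ at the two ends. We have $\pi\le3/N$, and $\gamma|v_+-v_-|\le2156/N$ by a). Hence the norm is at most $\exp(c_1/N^3)$ for an absolute constant $c_1$. We take $c_0=1/c_1$, so that the norm is at most $e^{1/k}$.

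A contraction with fixed $\theta$ has norm $\theta^{-1/2}$, and the mean of this is $k/(k-\tfrac12)\le e^{1/k}$. Averaging over $\theta$ and $j$, and using $\|F_0\|_2=1$, we obtain $\|F_t\|_2\le e^{2t/k}$.

For $z>0$, let $\tau$ be the first $t$ with $Z(t)>z+\eta t$. Contractions do not increase $V$, and $s(p(0))\le N$. So if $\tau=t$, we have $s\le2Ne^{z+\eta t}$ at all times before $t$. By (18), $p(t)$ then lies in a fixed cube of side $9Nt\,e^{z+\eta t}$. The Cauchy-Schwarz inequality on this cube gives

$$P\{\tau=t\}\le e^{-\gamma(z+\eta t)}\,\big(9Nt\,e^{z+\eta t}\big)^{N/2}\,e^{2t/k}\le(9Nt)^{N/2}\,e^{-t/k}\,e^{-48Nz},$$

where we used $48N\eta=3/k$. The sum of the right side over $t$ tends to zero as $z\to\infty$, which proves c).

By b) and c), $\ln V(p(t))\le-\eta t+o(t)$. Therefore

$$M=1+2\sum_ts(p(t))$$

is finite with probability one. By (18), all the prices and chords of the run lie in a common interval of length $M$.

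If $M\le C/2$, then (17) shows that these chords are also the chords of $q$, and that $q=NC+\tilde q$ on them. The run for $q$ with the same random numbers is then identical to the run for $\tilde q$, and along it

$$q\ge NC-C/2=q^*+C/2 .$$

Since $M$ does not depend on $C$, the probability that $M\le C/2$ tends to one. **Q.E.D.**

Propositions 3 and 5 together show that the smallest $k$ for which the method converges with probability one on all problems with $N$ persons is $\Theta(N^3)$, as $N$ grows through the multiples of four. We do not know whether the order $N^2d$ is also necessary for sparse problems, or whether another single-price descent rule can match the complexity of the scaled auction algorithm.
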